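# Age of Coded Updates in Poisson Gossip Networks: A Short Proof by Counting Backward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a gossip network whose source encodes each update into $n$ keys, any $k+1$ of which recover it. Updates and transmissions follow independent Poisson clocks, and a node forwards only the keys it gets from the source. Bayram, Bastopcu, Belabbas and Başar showed that if every node gets a key, has memory and hears at least $k$ other nodes, then its time-average version age is almost surely the source rate times the mean $k$th order statistic of its incoming waiting times. We give a short proof of this theorem by reading the clocks backward. The age is then the number of source updates in a window that is independent of the source. The same count proves their other three theorems: the bounds with memory for randomly assigned keys on a homogeneous complete network, and the memoryless formulas in both settings. No service times or renewal cycles are needed.

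## I. Introduction

When an update is split into coded pieces, a receiver learns it only after collecting enough pieces of the same version. Secret sharing [1] and erasure coding are familiar examples. If the pieces travel by gossip while the source keeps changing, several incomplete versions may be in transit together, and the freshness of a receiver depends on which of them it completes.

Age of information was introduced to measure freshness in [2]. For uncoded gossip, Yates [3] computed the average *version age*, the number of versions by which a node lags, using stochastic hybrid systems. Bayram, Bastopcu, Belabbas and Başar treated coded updates in [4] and [5]. Their paper [5] has four theorems, the first of which it calls the main theorem. Theorems 1 and 3 are proved in [4], and Theorems 2 and 4 in [5].

Those proofs run forward in time. They divide the age process into renewal cycles and evaluate the area accumulated in a cycle. With memory, this area is a random sum of dependent service times, and random key assignment adds a case analysis of versions that overtake one another. Without memory, the area is evaluated through a success-run Markov chain and the second moment of its cycle length.

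The idea of reading gossip clocks backward is due to Maranzatto and Michelen [6]. They identified the age of uncoded gossip at a fixed time with a first passage time, and observed that the version age is a Poisson count over that time. Maranzatto and Ulukus [7] used this duality to reprove the recursion of [3]. In a sensor fusion model, Monzon Baeza [8] expressed the elapsed-time age of a $k$-of-$n$ decision as an order statistic of the sensor ages. Our proof of Theorem 1 combines these two viewpoints, although it invokes no result of these papers.

In this work, we count backward from the present to the first decoded update. Our contributions are the following.

- We prove the main theorem of [5], with arbitrary edge rates and almost sure convergence, by taking the mean of one Poisson count.
- For random key assignment with memory on a homogeneous complete network, we obtain the bounds of [5] from one pathwise inequality, and for each node separately.
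- Without memory, we show that the backward count is geometric in both settings. This gives the two remaining theorems of [5] at once.

Sec. II describes the model and Sec. III introduces the backward count. Secs. IV and V prove Theorems 1–4, numbered as in [5]. Sec. VI contains two supplements that these proofs do not need, and Sec. VII concludes.

## II. System Model and Metric

There is one source and a set $V^*$ of $m$ receivers. The source generates versions $1,2,\dots$ at the points $\tau_1<\tau_2<\cdots$ of a Poisson process $N_0$ of rate $\lambda_s>0$. We write $U$ for an interarrival time, so that $\mathbb E[U]=1/\lambda_s$. Let $\mathcal N_j^+$ be the set of other receivers with an edge into receiver $j$, and let $n_j=|\mathcal N_j^+|$. The edge $e_{ij}$ is activated by a Poisson process of rate $\lambda_{ij}>0$.

Let $0\le k<n\le m$ and $0\le s\le n$. At time $\tau_\ell$, the source gives distinct keys to the $n$ nodes of a set $\mathcal K^\ell$. This set consists of $s$ fixed *subscribers* and $n-s$ uniformly chosen *nonsubscribers*. All clocks and selections are mutually independent, as the computations in [4] and [5] also require.

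Nodes forward only keys obtained from the source. By time $t\ge\tau_\ell$, node $j$ has received the version-$\ell$ key of a node $i\in\mathcal K^\ell$ exactly when $i=j$ or $e_{ij}$ has been activated in

- $(\tau_\ell,t]$, in the *memory scheme*;
- $(\tau_\ell,\min(t,\tau_{\ell+1})]$, in the *memoryless scheme*.

A version is *decoded* once $k+1$ of its keys have been received. Let $N_j(t)$ be the newest version decoded by $j$, with $N_j(0)=0$. The version age and its time average are

$$
A_j(t)=N_0(t)-N_j(t),\qquad \Delta_j=\lim_{t\to\infty}\frac1t\int_0^tA_j(u)\,du .
$$

The existence of the limit is part of what we prove. A different initial age would change the path only until the first new version is decoded. A bar, as in $\bar\Delta_j$, indicates the memoryless scheme.

We consider the two settings of [5].

1. *Feasible network in full subscription.* Here $s=n=m$, and the graph and edge rates are arbitrary. Feasibility in the sense of [5] implies $n_j\ge k$, which is all we assume.
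2. *Scalable homogeneous network (SHN).* The graph is complete and every $\lambda_{ij}$ equals $\lambda_e/(m-1)$. We put $\rho=(m-1)\lambda_s/\lambda_e$. We write $\Delta(k,n,s,m)$ for the age of a subscriber, $\Delta^\dagger(k,n,s,m)$ for that of a nonsubscriber, and $\Delta_{\vec G}(k,n,s,m)$ for the average over all receivers.

In both settings, at least $k+1$ nodes of $\{j\}\cup\mathcal N_j^+$ get a key of each version. From now on, $j$ is fixed.

## III. Preliminaries on Order Statistics and Time Reversal

### A. Order Statistics

Let $X_i$, $i\in\mathcal N_j^+$, be independent exponential variables of rates $\lambda_{ij}$, and put $X_j=0$. We write $\mathcal X_{(a:b)}$ for the $a$th smallest of $b$ of the exponential variables, with $\mathcal X_{(0:b)}=0$. For a key set $\mathcal K$, define

$$
W(\mathcal K)=\text{the }(k+1)\text{th smallest of the }X_i\text{ with } i\in\mathcal K\cap(\{j\}\cup\mathcal N_j^+).
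$$

Let $W$ denote $W(\mathcal K)$ for an independently drawn key set. In any formula containing both, $U$ is independent of these variables.

In full subscription, $W=\mathcal X_{(k:n_j)}$. In an SHN, conditionally on $\mathcal K$,

$$
W\sim\mathcal X_{(k:n-1)}\ \text{ if } j\in\mathcal K,\qquad W\sim\mathcal X_{(k+1:n)}\ \text{ if } j\notin\mathcal K. \tag{1}
$$

In an SHN, the memoryless property also makes $\mathcal X_{(a:b)}$ a sum of independent exponential variables of rates $i\lambda_s/\rho$, for $b-a<i\le b$. Since $\Pr(U\ge x)=e^{-\lambda_sx}$, we have

$$
\lambda_s\mathbb E[\mathcal X_{(a:b)}]=\sum_{i=b-a+1}^{b}\frac{\rho}{i},\qquad
\Pr(\mathcal X_{(a:b)}\le U)=\prod_{i=b-a+1}^{b}\frac{i}{i+\rho}. \tag{2}
$$

### B. The Backward Count

Extend the Poisson clocks and key selections to all real times, keeping the decoding rule. List the source updates before time $0$ from newest to oldest. Update $r$ occurs at time $-T_r$ and has key set $\mathcal K_r$. Set $T_0=0$. A reflected Poisson process is Poisson, so the gaps $U_r=T_r-T_{r-1}$, $r\ge1$, are independent copies of $U$. Define

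$$
Z=\min\{r\ge1:\text{ update } r\text{ is decoded by } j\text{ at time }0\}-1 .
$$

We use Birkhoff's ergodic theorem in the following form [9, Secs. 6.1–6.2]. If $(\xi_h)_{h\in\mathbb Z}$ are i.i.d., $f\ge0$ is measurable and $Y_h=f(\xi_h,\xi_{h-1},\dots)$, then $L^{-1}\sum_{h=1}^LY_h\to\mathbb E[Y_1]$ with probability 1. It takes the place of the renewal-reward theorem in [4] and [5]. Sec. VI-A shows how to do without either.

**Lemma 1.** *In either setting and either scheme, the time average of $A_j$ exists and equals $\mathbb E[Z]$ w.p. 1.*

**Proof.** Let $Z(t)$ be the backward count made from time $t$, which has the law of $Z$. Call a slot $(h-1,h]$ *good* if it contains exactly one update, followed within the slot by an activation of every edge into $j$. That update is decoded in both schemes. Slots are good independently with a common positive probability, so almost surely there are good slots on both sides of $0$.

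A good slot before $0$ makes $Z(t)$ locally bounded on $[0,\infty)$. Once a good slot after $0$ has ended, $A_j(t)=Z(t)$ forever, because the decoding of an update does not depend on events before its generation. It therefore suffices to average $Z(t)$.

The contents of the slots are i.i.d., and $Y_h=\int_{h-1}^hZ(t)\,dt$ is a fixed nonnegative function of slots $h,h-1,\dots$, with mean $\mathbb E[Z]$. The ergodic theorem gives the limit along integer times. Monotonicity of the integral gives it along real times. ∎

## IV. Age Analysis for Nodes with Memory

In this section, let $-X_i$ be the time of the last activation of $e_{ij}$ before $0$. These variables have the law specified in Sec. III-A and are independent of the source clock and the key sets. The key of update $r$ held by a neighbor $i$ has reached $j$ exactly when $X_i<T_r$. Thus

$$
\text{update } r\text{ is undecoded}\iff T_r\le W(\mathcal K_r). \tag{3}
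$$

For any $Y\ge0$ independent of the source clock, the mean of a Poisson count gives

$$
\mathbb E\big[\#\{r\ge1:T_r\le Y\}\big]=\sum_{r\ge1}\Pr(T_r\le Y)=\lambda_s\mathbb E[Y]. \tag{4}
$$

### A. Arbitrary Feasible Network in Full Subscription

The main theorem now follows directly.

**Theorem 1.** *In a feasible network in full subscription, a node $j$ with memory has*

$$
\Delta_j=\frac{\mathbb E[\mathcal X_{(k:n_j)}]}{\mathbb E[U]}\quad\text{w.p. }1.
$$

**Proof.** Here $W(\mathcal K_r)=\mathcal X_{(k:n_j)}$ for every $r$. By (3), $Z=\#\{r\ge1:T_r\le\mathcal X_{(k:n_j)}\}$. Apply (4) and Lemma 1. ∎

### B. Scalable Homogeneous Network with $s$ Subscribers

*a) Total key subscription ($s=n$).* The key set is again the same for all updates.

**Corollary 1.** *In an SHN with memory and $s=n$, w.p. 1,*

$$
\Delta(k,n,n,m)=\sum_{i=n-k}^{n-1}\frac\rho i,
\qquad\text{and, if } n<m,\qquad
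\Delta^\dagger(k,n,n,m)=\sum_{i=n-k}^{n}\frac\rho i .
$$

**Proof.** Since $W(\mathcal K_r)$ does not depend on $r$, the proof of Theorem 1 gives $\Delta_j=\lambda_s\mathbb E[W]$. Now use (1) and (2). ∎

*b) Partial key subscription ($s<n$).* An update may now be decoded while an older one is not. The backward count simply stops before reaching the older one.

**Theorem 2.** *In an SHN with memory and $s\le n<m$, every receiver $j$ satisfies, w.p. 1,*

$$
\Delta(k,m,m,m)\le\Delta_j\le\lambda_s\mathbb E[W]\le\Delta^\dagger(k,n,n,m).
$$

*In particular, $\Delta(k,m,m,m)\le\Delta_{\vec G}(k,n,s,m)\le\Delta^\dagger(k,n,n,m)$.*

**Proof.** Removing key holders cannot decrease $W(\cdot)$, so $W(\mathcal K_r)\ge W(V^*)=\mathcal X_{(k:m-1)}$. By (3),

$$
\#\{r\ge1:T_r\le\mathcal X_{(k:m-1)}\}\ \le\ Z\ \le\ \#\{r\ge1:T_r\le W(\mathcal K_r)\},
$$

because the left side counts an initial run of undecoded updates and the right side counts all undecoded updates. Each $W(\mathcal K_r)$ has the law of $W$ and is independent of $T_r$. Taking expectations term by term and using (4) gives

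$$
\lambda_s\mathbb E[\mathcal X_{(k:m-1)}]\le\mathbb E[Z]\le\lambda_s\mathbb E[W].
$$

By (1) and (2), $\lambda_s\mathbb E[W]\le\sum_{i=n-k}^n\rho/i$. Lemma 1 and Corollary 1 now give the bounds on $\Delta_j$. Averaging over $j$ gives those on $\Delta_{\vec G}$. ∎

## V. Age Analysis for Nodes without Memory

### A. Arbitrary Feasible Network in Full Subscription

**Theorem 3.** *In a feasible network in full subscription, a node $j$ without memory has*

$$
\bar\Delta_j=\frac{\mathbb E[\min(\mathcal X_{(k:n_j)},U)]}{\Pr(\mathcal X_{(k:n_j)}\le U)\,\mathbb E[U]}\quad\text{w.p. }1.
$$

This theorem and the next both come from the law of $Z$.

**Lemma 2.** *In either setting without memory, let $\mu=\Pr(W\le U)>0$. Then $\Pr(Z\ge a)=(1-\mu)^a$ for $a=1,2,\dots$, and*

$$
\mathbb E[Z]=\frac{1-\mu}{\mu}=\frac{\mathbb E[\min(W,U)]}{\Pr(W\le U)\,\mathbb E[U]}. \tag{5}
$$

**Proof.** Up to time $0$, the keys of update $r$ travel only during $(-T_r,-T_{r-1}]$, and these intervals are disjoint. The set of neighbors that contact $j$ in an interval of length $u$ has the law of $\{i\in\mathcal N_j^+:X_i\le u\}$. Hence, given the source clock, the updates are decoded independently, and update $r$ is decoded with probability $F(U_r)$, where $F(u)=\Pr(W\le u)$. Since the $U_r$ are independent copies of $U$,

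$$
\Pr(Z\ge a)=\mathbb E\prod_{r=1}^a\big(1-F(U_r)\big)=(1-\mu)^a .
$$

Summing over $a\ge1$ gives the first equality in (5). The second follows from

$$
\mathbb E[\min(W,U)]=\int_0^\infty\Pr(W>u)\,e^{-\lambda_su}\,du=(1-\mu)\,\mathbb E[U].\qquad∎
$$

**Proof of Theorem 3.** Put $W=\mathcal X_{(k:n_j)}$ in (5) and apply Lemma 1. ∎

### B. Scalable Homogeneous Network with $s$ Subscribers

**Theorem 4.** *In an SHN without memory, let $E_0=\{\mathcal X_{(k:n-1)}\le U\}$ and $E_1=\{\mathcal X_{(k+1:n)}\le U\}$. With probability 1, a subscriber has*

$$
\bar\Delta(k,n,s,m)=\frac{\mathbb E[\min(\mathcal X_{(k:n-1)},U)]}{\Pr(E_0)\,\mathbb E[U]},
$$

*and a nonsubscriber has*

$$
\bar\Delta^\dagger(k,n,s,m)=\frac{\alpha_0\,\mathbb E[\min(\mathcal X_{(k:n-1)},U)]+\alpha_1\,\mathbb E[\min(\mathcal X_{(k+1:n)},U)]}{\big(\alpha_0\Pr(E_0)+\alpha_1\Pr(E_1)\big)\,\mathbb E[U]},
$$

*where $\alpha_0=\frac{n-s}{m-s}$ and $\alpha_1=1-\alpha_0$.*

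**Proof.** The event $j\in\mathcal K$ has probability $1$ for a subscriber and $\alpha_0$ for a nonsubscriber. Use (1) in the numerator and denominator of (5), and apply Lemma 1. ∎

The first form of (5) also gives compact explicit expressions.

**Corollary 2.** *In an SHN without memory, w.p. 1,*

$$
\bar\Delta(k,n,s,m)=\prod_{i=n-k}^{n-1}\Big(1+\frac\rho i\Big)-1,\qquad
\bar\Delta^\dagger(k,n,s,m)=\frac{n+\rho}{n+\alpha_0\rho}\prod_{i=n-k}^{n-1}\Big(1+\frac\rho i\Big)-1 .
$$

**Proof.** The age is $1/\mu-1$. For a subscriber, $\mu=\Pr(E_0)$, which is given by (2). Also by (2), $\Pr(E_1)=\frac n{n+\rho}\Pr(E_0)$. A nonsubscriber therefore has $\mu=\frac{n+\alpha_0\rho}{n+\rho}\Pr(E_0)$. ∎

**Remark 1.** Corollaries 1 and 2 display the value of memory when $s=n$. A node has age $\sum_i\rho/i$ with memory and $\prod_i(1+\rho/i)-1$ without it, over the same range of $i$.

## VI. Discussion

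### A. Avoiding the Ergodic Theorem

Lemma 1 also follows from Chebyshev's inequality. An update decoded without memory is decoded with memory. Lemma 2, which does not use Lemma 1, therefore gives $\mathbb E[Z^2]<\infty$ in both schemes. Moreover, $A_j(t)=\min(Z(t),N_0(t))$ has the law of $\min(Z,\#\{r\ge1:T_r<t\})$. Hence $\mathbb E[A_j(t)]\to\mathbb E[Z]$ and $\mathbb E[A_j(t)^2]\le\mathbb E[Z^2]$.

Restart the system at time $t$ with age zero, using the same later clocks and key sets. Let $A'(u)$ be its age at time $t+u$, and let $D$ be the time it takes to decode its first new update. Both are independent of $A_j(t)$. The law of $D$ does not depend on $t$, and $\mathbb E[D]<\infty$ because the wait for a good slot is geometric. The two ages differ by at most $A_j(t)$ and agree from time $t+D$ on, so

$$
0\le A_j(t+u)-A'(u)\le A_j(t)\,\mathbf 1\{D>u\}.
$$

It follows that $\operatorname{Cov}(A_j(t),A_j(t+u))\le\mathbb E[Z^2]\Pr(D>u)$. Thus $I(t)=\int_0^tA_j(u)\,du$ has variance at most $2t\,\mathbb E[Z^2]\,\mathbb E[D]$. Chebyshev's inequality and the Borel–Cantelli lemma give $I(L^2)/L^2\to\mathbb E[Z]$ almost surely along integers $L$. Since $I$ is nondecreasing and $(L+1)^2/L^2\to1$, the limit holds along all real times.

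### B. The Exact Age in Partial Key Subscription

For partial key subscription with memory, [5] gives only bounds. The backward count also determines the exact value, through a recursion of the kind found for uncoded gossip in [3] and [7].

Let $p_{a,b}$ be the probability that a fixed set of $a$ subscribers and $b$ nonsubscribers contains at least $k+1$ key holders:

$$
p_{a,b}=\binom{m-s}{n-s}^{-1}\sum_{c\ge k+1-a}\binom bc\binom{m-s-b}{n-s-c}.
$$

Binomial coefficients outside their usual range are zero.

**Proposition 1.** *Consider an SHN with memory. For $0\le a\le s$ and $0\le b\le m-s$ with $a+b\ge1$, define, in decreasing order of $a+b$,*

$$
v_{a,b}=\frac{\rho(1-p_{a,b})+(s-a)\,v_{a+1,b}+(m-s-b)\,v_{a,b+1}}{\rho\,p_{a,b}+m-a-b},
$$

*omitting terms with coefficient zero. Then, w.p. 1, a subscriber has age $v_{1,0}$ and a nonsubscriber has age $v_{0,1}$.*

**Proof.** With $X_i$ as in Sec. IV, let $(a,b)$ count the subscribers and nonsubscribers in $\{i\in V^*:X_i\le u\}$. At $u=0$ this set is $\{j\}$. Measure $u$ in units of $(m-1)/\lambda_e$. Then $a$ increases at rate $s-a$, $b$ increases at rate $m-s-b$, and updates appear at rate $\rho$. Each update has a fresh key set, so by (3) it is decoded with probability $p_{a,b}$.

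Let $w_{a,b}$ be the expected number of updates met before the first decoded one, starting from $(a,b)$. It is finite, because the state $(s,m-s)$ is reached in finite expected time and $p_{s,m-s}=1$. Conditioning on the first event gives

$$
(\rho+m-a-b)\,w_{a,b}=\rho(1-p_{a,b})(1+w_{a,b})+(s-a)\,w_{a+1,b}+(m-s-b)\,w_{a,b+1}.
$$

This is the stated recursion, whose denominators are all positive. Hence $w=v$, and Lemma 1 applies. ∎

For example, take $(k,n,s,m)=(1,2,0,3)$ and $\rho=1$. Then $v_{0,3}=0$ and $v_{0,2}=1/2$, and the age is $v_{0,1}=1$. The inequalities of Theorem 2 read $1/2\le1\le7/6\le3/2$.

## VII. Conclusion

We have proved the four theorems of [5] by counting source updates backward to the first decoded one. With memory and fixed key holders, this is a Poisson count over an independent window. With memory and random key holders in an SHN, it lies between such a count and the number of all undecoded updates. Without memory, it is geometric. The argument uses the rule that each key travels over at most one gossip edge, and we have not treated networks that relay keys.
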